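\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sN}{{\sf N}}
\newcommand{\diff}{{\rm d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gap}{\texttt{Loss-Gap}_t}

\title{A Short Proof of the Statistical Separation between\\
Memorization and Generalization in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent On a finite training set, the denoising loss of a diffusion model favors the score that memorizes the data over the score of the data distribution. Ye, Zhu, Tao and Chen proved that the expected difference in loss is $\Omega(d\sigma_t^{-2}+\tr(\Sigma))$ for well-separated sub-Gaussian mixtures in dimension $d$, at small noise $\sigma_t$ and with $e^{\cO(d)}$ samples. We prove this theorem in under a page, using convexity of the squared norm and elementary Gaussian calculations. A lower bound on the data density makes the loss of the ground-truth score large, and an upper bound on the density makes the loss of the empirical score small. The proof needs no concentration or functional inequality, no smoothness, and no separation between components. A few more lines show that the expected gap equals $(1-o(1))\,d\sigma_t^{-2}$.
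\end{abstract}

\section{Introduction}\label{sec:intro}

Diffusion models generate data by running a noising process backward with a learned score function \citep{ho2020,song2021}. The score is fitted by denoising score matching \citep{vincent2011}. The exact minimizer of this training loss is the empirical score, and a sampler driven by it returns the training points. The amount of training loss that a model gives up by using the ground-truth score instead is therefore a measure of its incentive to memorize.

\citet{ye2025} call this amount the loss gap. Their Theorem~4.3 bounds its expectation from below by a multiple of $d\sigma_t^{-2}+\tr(\Sigma)$. Their proof writes the gap as a mean squared distance between the two scores and then approximates both scores near each training point. This takes concentration bounds for the norms and inner products of all samples, estimates of the dominant sample and component weights, an expansion of the posterior mean, and control of the resulting cross terms. We ask:
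\begin{center}
\it Can the loss gap be bounded without approximating either score?
\end{center}
It can. The gap is a difference of two losses, and we average each of them over the dataset separately. The first becomes a population risk, which we compare with that of a Gaussian denoising problem. The second is at most a sum over pairs of samples, and each pair contributes one Gaussian integral. The paper contains two results.

\medskip
\noindent $\bullet$ {\bf A short proof of the statistical separation}: Proposition~\ref{prop:two} bounds the two losses, and subtraction gives Theorem~\ref{thm:main}. This contains Theorem~4.3 of \citet{ye2025}, with fewer hypotheses and explicit constants. The entire proof is Appendix~\ref{app:main}.

\medskip
\noindent $\bullet$ {\bf The leading constant}: Under the same hypotheses, the expected gap is asymptotic to $d\sigma_t^{-2}$ (Proposition~\ref{prop:sharp}).

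\medskip
\noindent {\bf Notations}: $\|\cdot\|$ is the Euclidean norm, and $Z\sim\sN(0,I_d)$ is independent of the data. The symbols $\cO$, $\Omega$, $\Theta$ and $o$ refer to growing $d$. Hidden constants may depend on the constants in the hypotheses, but not on $d$, $n$ or $t$.

\section{Related Work}\label{sec:related}

On the empirical side, \citet{somepalli2023} and \citet{carlini2023} found that trained diffusion models copy training images. On the theoretical side, \citet{biroli2024} use statistical physics to locate the noise level below which the empirical score collapses onto single samples. \citet{buchanan2025} compare the training losses of memorizing and generalizing denoisers for Gaussian mixtures, through concentration bounds and softmax approximations. \citet{farghly2026} bound the sum of the empirical and population score errors from below by half the expected Fisher divergence between the two noised laws, which is the expected loss gap. They deduce that this sum diverges as $t\to0$ when the data have finite Fisher information.

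Both of our estimates use classical ideas. The lower bound is an instance of the concavity of the Bayes risk in the prior. The upper bound is the Bhattacharyya union bound averaged over a random codebook \citep{gallager1968}, with the training set as the codebook. Pairwise bounds on the estimation error of a discrete signal in Gaussian noise are also standard; see \citet{dytso2016}. The contrast between discrete and continuous signals at low noise is the subject of \citet{wu2011}. What we add is the observation that these ideas prove the loss gap theorem, uniformly in the dimension.

The closest alternative we know uses the Fisher information $J$, although we have not seen it written out for this theorem. The expected gap equals $\EE J(\hat p_t)-J(p_t)$. Stam's isoperimetric inequality \citep{stam1959} and an entropy bound give $J(\hat p_t)\ge d\sigma_t^{-2}n^{-2/d}$; see \citet[Eq.~(109)]{barletta2026}, and \citet{cheng2026} for a related use with mixture priors. That route imports an inequality equivalent to the Gaussian logarithmic Sobolev inequality. It also needs an upper bound on $J(p_t)$, and it loses the factor $n^{-2/d}$. Our argument uses neither entropy nor Fisher information.

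\section{Denoising Loss and Data Distribution Regularity}\label{sec:setup}

We adopt the setting of \citet{ye2025} and single out the one hypothesis that we need.

\paragraph{Denoising score matching}
For $t>0$, let $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. The forward process sends a point $x\in\RR^d$ to $\alpha_tx+\sigma_tZ$. At time $t$, the denoising loss of a vector field $s$ on $x$ is
\begin{equation}\label{eq:loss}
\ell(x,s)=\sigma_t^{-2}\,\EE_Z\bigl\|Z+\sigma_t\,s(\alpha_tx+\sigma_tZ)\bigr\|^2 .
\end{equation}
The dataset $\cD=\{x_1,\dots,x_n\}$ is drawn i.i.d.\ from a density $p$. The \emph{ground-truth score} is $\nabla\log p_t$, where $p_t$ is the density of $\alpha_tx_1+\sigma_tZ$. The \emph{empirical score} is $\nabla\log\hat p_t$, where $\hat p_t$ is the density of $\frac1n\sum_j\sN(\alpha_tx_j,\sigma_t^2I_d)$. Differentiation gives
\begin{equation}\label{eq:score}
\nabla\log\hat p_t(y)=-\frac1{\sigma_t^2}\sum_{j=1}^n w_j\,(y-\alpha_tx_j),
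\qquad
w_j=\frac{e^{-\|y-\alpha_tx_j\|^2/(2\sigma_t^2)}}{\sum_{l=1}^n e^{-\|y-\alpha_tx_l\|^2/(2\sigma_t^2)}} .
\end{equation}

\paragraph{Data distribution regularity}
The data density is a mixture $p=\frac1K\sum_{k=1}^Kp^{(k)}$, whose $k$-th component has mean $\mu^{(k)}$ and covariance $\Sigma$.

\begin{assumption}\label{ass}
There are positive numbers $C,c_f,B$ and a measurable function $f$ with $c_f\le f\le B$ such that
\[
p^{(k)}(x)=f(x-\mu^{(k)})\exp\bigl(-C\|x-\mu^{(k)}\|^2/2\bigr)\quad\text{for all }k .
\]
\end{assumption}

This is part of Assumption~4.2 of \citet{ye2025}. Their theorem also assumes that $f$ is H\"older, that the standardized coordinates are independent and sub-Gaussian, that $\Sigma$ and $\mu^{(k)}$ obey norm bounds, and that the minimum distance between means is $\Theta(\sqrt d)$. Theorem~\ref{thm:main} needs none of these.

Set
\[
\kappa=B/c_f\ge1,\qquad r_t=C\sigma_t^2/\alpha_t^2 ,
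\]
and let $g^{(k)}$ be the density of $\sN(\mu^{(k)},C^{-1}I_d)$. Since $p^{(k)}$ integrates to one, we have $c_f\le(C/2\pi)^{d/2}\le B$. Hence
\begin{equation}\label{eq:sandwich}
\kappa^{-1}g^{(k)}\le p^{(k)}\le\kappa\,g^{(k)} .
\end{equation}

\section{Statistical Separation: Two Density Bounds Give the Loss Gap}\label{sec:main}

The quantity to be bounded is
\[
\gap=\frac1n\sum_{i=1}^n\bigl(\ell(x_i,\nabla\log p_t)-\ell(x_i,\nabla\log\hat p_t)\bigr).
\]
The samples are exchangeable, so
\begin{equation}\label{eq:split}
\EE_\cD[\gap]=\EE_\cD[\ell(x_1,\nabla\log p_t)]-\EE_\cD[\ell(x_1,\nabla\log\hat p_t)] .
\end{equation}

\subsection{Bounding Each Loss Separately}

Each inequality in \eqref{eq:sandwich} controls one term of \eqref{eq:split}.

\begin{proposition}\label{prop:two}
Let Assumption~\ref{ass} hold, and let $s$ be any measurable vector field that does not depend on $\cD$. For all $d,n\ge1$ and $t>0$,
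\begin{align}
\EE_\cD[\ell(x_1,s)]&\ge\frac d{\sigma_t^2}\cdot\frac1{\kappa(1+r_t)},\label{eq:large}\\
\EE_\cD[\ell(x_1,\nabla\log\hat p_t)]&\le\frac d{\sigma_t^2}\cdot2\kappa(n-1)(4r_t)^{d/2}.\label{eq:small}
\end{align}
\end{proposition}

These are Steps~1 and~2 of Appendix~\ref{app:main}.

\subsection{Quantifying the Gap}

\begin{theorem}[Lower bound on the expected gap]\label{thm:main}
Let Assumption~\ref{ass} hold. Whenever
\begin{equation}\label{eq:cond}
4r_t\le(8\kappa^2n)^{-2/d},
\end{equation}
we have
\begin{equation}\label{eq:main}
\EE_\cD[\gap]\ \ge\ \frac d{2\kappa\sigma_t^2}\ \ge\ \frac{C}{2\kappa(C+\kappa)}\bigl(d\sigma_t^{-2}+\tr(\Sigma)\bigr).
\end{equation}
In particular, if $C$ and $\kappa$ are constants, $\log n=\cO(d)$ and $\log\sigma_{t_1}=\cO(-\log d)$, then
\[
\EE_\cD[\gap]=\Omega\bigl(d\sigma_t^{-2}+\tr(\Sigma)\bigr)\quad\text{for all }t\in(0,t_1].
\]
\end{theorem}

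Step~3 of Appendix~\ref{app:main} derives the theorem from Proposition~\ref{prop:two}. The last assertion is Theorem~4.3 of \citet{ye2025}, without their lower limit $t_0$ on the time. As in their proof, the condition on $t_1$ means $\sigma_{t_1}\le d^{-a}$ for a constant $a>0$. Any such $a$ is allowed here.

\paragraph{A small constant noise level suffices}
If $\log n\le Ad$, then \eqref{eq:cond} holds in every dimension once $\sigma_t$ is below a constant that depends only on $A$, $C$ and $\kappa$. The hypothesis $\sigma_{t_1}\le d^{-a}$ guarantees this in all but finitely many dimensions. Those do not affect the asymptotic statement, but Appendix~\ref{app:small} checks that, under the original hypotheses, one constant works for all $d\ge2$.

\paragraph{The leading constant is one}
Applying Jensen's inequality in Step~1 improves the dependence on $\kappa$.

\begin{proposition}\label{prop:sharp}
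Let Assumption~\ref{ass} hold and put $\eta=(2/d)\log\kappa$. For all $d,n\ge1$ and $t>0$,
\[
\frac{e^{-\eta-2\sqrt\eta}}{1+r_t}-2\kappa(n-1)(4r_t)^{d/2}
\ \le\ \frac{\sigma_t^2}{d}\,\EE_\cD[\gap]\ \le\ 1 .
\]
\end{proposition}

See Appendix~\ref{app:sharp} for the proof. In the asymptotic regime of Theorem~\ref{thm:main}, the left side tends to one uniformly over $t\le t_1$. Thus $\EE_\cD[\gap]=(1-o(1))\,d\sigma_t^{-2}$, and the covariance $\Sigma$ does not affect the leading term. The order $d\sigma_t^{-2}$ persists even when $\kappa=e^{\cO(d)}$, which is the natural size of $\kappa$ when $f$ is a product over coordinates.

\section{Conclusions and Limitations}

The statistical separation follows from comparing the data density with a Gaussian mixture from both sides. A score chosen without the dataset cannot recover the injected noise. The empirical score recovers it almost exactly, because a second training point rarely lies within reach of the noise.

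Like the original theorem, our bounds hold in expectation over the dataset and concern densities on all of $\RR^d$. We have not optimized the constants in \eqref{eq:cond}. \citet{ye2025} also give upper bounds on the size of ReLU networks that approximate the two scores (their Theorem~5.1). That result is independent of the loss gap theorem, and we do not reprove it.

\newpage
\appendix

\section{Proof of Proposition~\ref{prop:two} and Theorem~\ref{thm:main}}\label{app:main}

Fix $t>0$ and write $\alpha,\sigma,r$ for $\alpha_t,\sigma_t,r_t$.

\subsection{Step 1. A score that ignores the dataset has large loss}

If $X\sim g^{(k)}$, then $Z$ and $Y=\alpha X+\sigma Z$ are jointly Gaussian, with
\[
\Cov[Z\mid Y]=\Bigl(1-\frac{\sigma^2}{\alpha^2/C+\sigma^2}\Bigr)I_d=\frac{I_d}{1+r}.
\]
So every function of $Y$, and in particular $-\sigma s(Y)$, estimates $Z$ with mean squared error at least $d/(1+r)$. Since $\ell\ge0$, the lower bound in \eqref{eq:sandwich} gives
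\[
\sigma^2\,\EE_\cD[\ell(x_1,s)]\ \ge\ \frac1{\kappa K}\sum_{k=1}^K\int\sigma^2\ell(x,s)\,g^{(k)}(x)\,\diff x\ \ge\ \frac d{\kappa(1+r)} .
\]
This is \eqref{eq:large}.

\subsection{Step 2. The empirical score has small loss}

Put $u_j=\alpha(x_j-x_1)/\sigma$, so that $u_1=0$. At $y=\alpha x_1+\sigma Z$ we have $y-\alpha x_j=\sigma(Z-u_j)$, and \eqref{eq:score} becomes $Z+\sigma\nabla\log\hat p_t(y)=\sum_jw_ju_j$. For $j\ge2$, the inequality $w_1+w_j\le1$ gives
\[
w_j=\sqrt{w_1w_j}\,\sqrt{w_j/w_1}\le\tfrac12\,e^{\langle Z,u_j\rangle/2-\|u_j\|^2/4},
\qquad\text{and hence}\qquad
\EE_Z[w_j]\le\tfrac12\,e^{-\|u_j\|^2/8}.
\]
By convexity of the squared norm,
\[
\sigma^2\ell(x_1,\nabla\log\hat p_t)=\EE_Z\Bigl\|\sum_{j=1}^nw_ju_j\Bigr\|^2
\le\sum_{j=2}^n\EE_Z[w_j]\,\|u_j\|^2
\le\frac12\sum_{j=2}^n\|u_j\|^2e^{-\|u_j\|^2/8}.
\]
The upper bound in \eqref{eq:sandwich} gives $p\le\kappa(C/2\pi)^{d/2}$. So, given $x_1$, each $u_j$ with $j\ge2$ has density at most $\kappa(r/2\pi)^{d/2}$. Since $\int_{\RR^d}\|u\|^2e^{-\|u\|^2/8}\,\diff u=4d(8\pi)^{d/2}$, we obtain
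\[
\sigma^2\,\EE_\cD[\ell(x_1,\nabla\log\hat p_t)]
\le\frac{n-1}2\cdot\kappa\Bigl(\frac r{2\pi}\Bigr)^{d/2}\cdot4d(8\pi)^{d/2}
=2\kappa d(n-1)(4r)^{d/2}.
\]
This is \eqref{eq:small}, and Proposition~\ref{prop:two} is proved.

\subsection{Step 3. Subtraction}

Condition \eqref{eq:cond} implies $r\le1/4$ and $2\kappa n(4r)^{d/2}\le1/(4\kappa)$. Take $s=\nabla\log p_t$ in Proposition~\ref{prop:two}. Then \eqref{eq:split} gives
\[
\EE_\cD[\gap]\ge\frac d{\sigma^2}\Bigl(\frac4{5\kappa}-\frac1{4\kappa}\Bigr)\ge\frac d{2\kappa\sigma^2}.
\]
By \eqref{eq:sandwich} and $\sigma\le1$, we also have $\tr(\Sigma)\le\kappa d/C\le(\kappa/C)\,d\sigma^{-2}$. This proves \eqref{eq:main}.

Finally, if $\log n\le Ad$, then \eqref{eq:cond} holds whenever $r\le r_*:=e^{-2A}/(256\kappa^4)$. If $t\le t_1$ and $\sigma_{t_1}\le d^{-a}$, then $r\le C/(d^{2a}-1)$. This is at most $r_*$ for all $d\ge d_0:=(1+C/r_*)^{1/(2a)}$, which proves Theorem~\ref{thm:main}.\qed

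\section{Proof of the Complementary Results}

Nothing in this appendix is used in Appendix~\ref{app:main}. We keep the abbreviations $\alpha,\sigma,r$.

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $Y=\alpha x_1+\sigma Z$. Differentiating $p_t$ under the integral sign gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
-\sigma\nabla\log p_t(Y)=\EE[Z\mid Y].
\end{equation}
Therefore $\sigma^2\EE_\cD[\ell(x_1,\nabla\log p_t)]=\EE\|Z-\EE[Z\mid Y]\|^2\le d$. The upper bound follows from \eqref{eq:split} and $\ell\ge0$.

For the lower bound we may assume $\eta>0$, since the case $\eta=0$ follows from Proposition~\ref{prop:two}. Let $\EE'$ denote expectation given $Y$ and the component $k$ that produced $x_1$. The conditional density of $Z$ is proportional to $e^{-\|z\|^2/2}p^{(k)}((Y-\sigma z)/\alpha)$. Up to normalization, this is a Gaussian density with covariance $vI_d$, where $v=1/(1+r)$, times a factor in $[c_f,B]$. It is therefore at most $\kappa$ times that Gaussian density.

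Put $b=\EE[Z\mid Y]$. For $\lambda>0$, Jensen's inequality and a Gaussian integral give
\[
\exp\Bigl(-\frac\lambda{2v}\EE'\|Z-b\|^2\Bigr)
\le\EE'\exp\Bigl(-\frac\lambda{2v}\|Z-b\|^2\Bigr)
\le\kappa(1+\lambda)^{-d/2},
\]
because the integral is largest when $b$ is the mean of the Gaussian. Choose $\theta=\eta+\sqrt\eta$ and $\lambda=e^\theta-1\le\theta e^\theta$. Taking logarithms,
\[
\EE'\|Z-b\|^2\ \ge\ dv\,\frac{\theta-\eta}\lambda\ \ge\ dv\,\frac{e^{-\theta}}{1+\sqrt\eta}\ \ge\ dv\,e^{-\eta-2\sqrt\eta}.
\]
Average over $Y$ and $k$, and combine the result with \eqref{eq:split} and \eqref{eq:small}.\qed

\subsection{The finitely many small dimensions}\label{app:small}

\begin{lemma}\label{lem:small}
Let Assumption~\ref{ass} hold and put $V=\EE\|x_1-\EE x_1\|^2$. For all $d,n\ge1$ and $t>0$,
\[
\frac{d^2}{\alpha^2\kappa^2(1+r)^2\,nV}\ \le\ \EE_\cD[\gap]\ \le\ \frac{\alpha^2V}{\sigma^4}.
\]
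\end{lemma}

\begin{proof}
Let $X=x_I$, where the index $I$ is uniform and independent of $(\cD,Z)$, and let $Y=\alpha X+\sigma Z$. Put $m=\EE[X\mid Y]$ and $\hat m=\EE[X\mid Y,\cD]=\sum_jw_jx_j$. By \eqref{eq:score}, \eqref{eq:tweedie} and the orthogonality of conditional expectations,
\[
\frac{\sigma^4}{\alpha^2}\,\EE_\cD[\gap]=\EE\|X-m\|^2-\EE\|X-\hat m\|^2=\EE\|\hat m-m\|^2 .
\]
The upper bound follows from $\EE\|X-m\|^2\le V$.

For the lower bound, let $S=\sum_j(x_j-\EE x_1)$, so that $\EE\|S\|^2=nV$. The vector $S$ is a function of $\cD$. The sum of its terms with $j\ne I$ is centered and independent of $(X,Y)$. Hence
\[
\EE\langle\hat m-m,S\rangle=\EE\langle X-m,S\rangle=\EE\|X-m\|^2\ge\frac{\sigma^2d}{\alpha^2\kappa(1+r)},
\]
where the last step is \eqref{eq:large} for $s=\nabla\log p_t$. By Cauchy--Schwarz, the square of the left side is at most $nV\,\EE\|\hat m-m\|^2$, which gives the claim.
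\end{proof}

Now suppose that $\log n\le Ad$, $\sigma\le d^{-a}$ and $2\le d<d_0$. Suppose also that $\|\mu^{(k)}\|\le R\sqrt d$ for a constant $R$, as \citet{ye2025} do. If $r\le r_*$, then \eqref{eq:main} applies. Otherwise $r_*<r\le C/(2^{2a}-1)$. In that case $n$, $V\le\kappa d/C+R^2d$ and $d\sigma^{-2}+\tr(\Sigma)$ are all bounded by constants, and Lemma~\ref{lem:small} bounds the expected gap from below by a positive constant. Together with Step~3, this gives
\[
\EE_\cD[\gap]\ge c\,\bigl(d\sigma_t^{-2}+\tr(\Sigma)\bigr)\qquad\text{for all }d\ge2\text{ and }t\in(0,t_1],
\]
where $c>0$ depends only on $A,a,C,\kappa,R$.

For $d=1$ the condition $\sigma\le d^{-a}$ does not restrict $t$, and the upper bound in Lemma~\ref{lem:small} tends to zero as $t\to\infty$. Some restriction on $t$, such as \eqref{eq:cond}, is then necessary.

\end{document}
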